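# Local compatibility, desirability, and the exact worst-case sure loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

When probabilistic assessments do not fit in a junction tree with small cliques, their compatibility is usually tested only locally, on a graph of clusters. We determine exactly how much incompatibility such a test can miss. Fix finitely many conditional or unconditional templates and any cluster graph, with each template assigned to one cluster, and let the $j$-th assessment risk at most $w_j$. We prove that the largest sure loss, over all possibility spaces and all sets of desirable gambles that pass the test, equals the least total weight of templates whose removal leaves a *safe* family. Safety is a combinatorial condition that joins the running intersection property with a refinement of coherence graphs. One precise example on finite spaces attains the bound for all weights at once. Dually, the fractions of the assessments that a joint model can always retain, on average over the conditioning values, form the convex hull of the safe families. For untested finite tables with symmetric dependencies, the guarantee holds at every conditioning value, up to an arbitrarily small error, and the optimal constant is the reciprocal of a fractional chromatic number.

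*Keywords:* Compatibility; sure loss; marginal problem; conditional models; running intersection property; cluster graphs; coherence graphs; sets of desirable gambles.

## 1. Introduction

### What does a local test guarantee?

*The marginal problem*

Take one marginal probability for each pair out of $n$ variables, and assume that any two agree on their common variable. They need not have a joint. We can nevertheless build a joint along each spanning tree and average the results. The model obtained contains every given marginal as a mixture component of weight $2/n$. Could a cleverer construction guarantee more? How much more could be guaranteed if agreement had been checked on clusters of ten variables?

The classical theory says when nothing is lost. Pairwise compatibility always implies compatibility exactly under the *running intersection property* (RIP) [4, 19]; see [3] for bags. Greco and Scarcello [9] characterised when local consistency over arbitrary clusters is conclusive for database relations, in terms of tree projections. Carbonnel, Romero and Živný [6] characterised the structures on which each Sherali–Adams relaxation is exact. These results do not measure the error of an inconclusive test. Mixtures of trees are a familiar tool in approximate inference [20], and give bounds such as the one above. The issue is whether those bounds can be improved.

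*The conditional problem*

Miranda and Zaffalon [16] extended the RIP theorem to sets of desirable gambles on arbitrary spaces. They showed that conditional assessments, including those given events of probability zero, can be checked on a junction tree. They also observed that junction trees do not exhaust the available structure, since *coherence graphs* [15] make some checks unnecessary. This leaves two questions. Is there more structure to exploit? And what is guaranteed when the required junction trees are too large, so that smaller clusters must be used?

There are several measures of the incompatibility of given numbers [1, 2, 17, 18]. We use the betting measure of Schervish, Seidenfeld and Kadane [18], which compares a sure loss with the amounts put at risk. We ask for its largest value among all the assessments that pass a test.

### Outline of the paper and main results

Section 2 defines the tests. They are given by arbitrary cluster graphs, with each assessment imposed in one cluster. As in [16], compatibility does not include conglomerability. Section 3 constructs extremal unconditional models.

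In Section 4 we group conditional templates into *knots*. A family is *safe* if each of its knots fits in a junction tree inside the cluster graph. Safe families that pass the test are compatible. In the other direction, we construct precise assessments that pass the test, but such that every joint outcome is allowed by only a safe family of them (Theorem 5).

Section 5 contains the main result, Theorem 6:

- The worst sure loss equals the least weight that must be discarded to leave a safe family.
- The fractions of the assessments that can always be retained form the convex hull of the safe families. For conditional assessments, the fractions are averaged over the conditioning values.

Thus, in the worst case, no method improves on mixing the joint models of safe families. For finite tables with symmetric dependencies and no test, Theorem 10 removes the averaging. Appendix A has further remarks, and Appendix B has the proofs.

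## 2. Local compatibility

### 2.1. Sets of desirable gambles

Let $N=\{1,\dots,n\}$, and let the variable $X_i$ range over a non-empty set $\mathcal X_i$. Write $\mathcal X_B=\prod_{i\in B}\mathcal X_i$ and $\mathcal X=\mathcal X_N$. A *gamble* is a bounded real function. Gambles on $\mathcal X_B$ are also regarded as gambles on $\mathcal X$.

A set of gambles is *coherent* if it contains the non-zero non-negative gambles, excludes $0$, and is closed under positive linear combinations. Its *$B$-marginal* consists of its members that depend only on $X_B$.

Throughout, we fix *templates* $O_j|I_j$ for $j\in[r]=\{1,\dots,r\}$. Here $O_j,I_j\subseteq N$ are disjoint and $O_j\ne\emptyset$. We put $S_j=O_j\cup I_j$, and call the template *unconditional* if $I_j=\emptyset$.

**Definition 1 (Assessments).** An *assessment* on template $j$ gives a coherent set $\mathcal D_j^y$ of gambles on $\mathcal X_{O_j}$ for each $y\in\mathcal X_{I_j}$. A coherent set $\mathcal D$ *induces* it if $\mathcal D_j^y=\{g:\mathbb I_yg\in\mathcal D\}$ for all $y$, where $\mathbb I_y$ is the indicator of $X_{I_j}=y$. Assessments are *compatible* if one coherent set on $\mathcal X$ induces them all.

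On finite spaces, an assessment is *precise*, with *table* $K_j$, if each $\mathcal D_j^y$ contains all gambles of positive expectation under the mass function $K_j(\cdot|y)$.

Sets $B_1,\dots,B_q$ satisfy RIP if, for each $l>1$, the set $B_l\cap\bigcup_{k<l}B_k$ is contained in some $B_k$ with $k<l$. We use four known facts.

- **(F1)** If $B_1,\dots,B_q$ satisfy RIP, coherent sets on the $\mathcal X_{B_l}$ with equal marginals on pairwise intersections are the marginals of one coherent set on $\mathcal X$ [16, Theorem 2].
- **(F2)** Given a coherent set on $\mathcal X_U$ and an assessment on $O|I$ with $O\cap U=\emptyset$, some coherent set on $\mathcal X$ has the former as its $U$-marginal and induces the latter [16, Lemma 17].
- **(F3)** For every coherent set, some linear prevision (finitely additive expectation) is non-negative on it [21, Chapter 3].
- **(F4)** The maximal sets of a hypergraph have a RIP ordering if and only if the graph joining elements of a common set is chordal and each of its cliques lies in one set [4, Theorem 3.4].

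### 2.2. Cluster graphs

**Definition 2 (Cluster graph; cf. [14]).** A *cluster graph* $\mathcal G$ is a finite connected undirected graph together with:

- a *cluster* $C_a\subseteq N$ for each node $a$;
- a *separator* $C_e\subseteq C_a\cap C_b$ for each edge $e=ab$;
- a *home* node $h(j)$ for each template, with $S_j\subseteq C_{h(j)}$.

Models on the spaces $\mathcal X_{C_a}$ are *calibrated* if the models at the two ends of each edge have the same marginal on its separator.

Separators may be empty, so connectedness is no restriction.

**Definition 3 (Local compatibility).** Assessments are *$\mathcal G$-compatible* if there are calibrated coherent sets $\mathcal D_a$ such that $\mathcal D_{h(j)}$ induces assessment $j$, for every $j$.

Compatible assessments pass every such test. We call $\mathcal G$ *full* if every two nodes are joined and each separator is the whole intersection. Three examples will recur.

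- The *null test* has one node per template, with cluster $S_j$, and empty separators. All assessments pass it, by (F2) with $U=\emptyset$.
- The *scope test* is the full graph on the same nodes. For unconditional templates it is pairwise compatibility.
- The *test of order $s$*, for $s\ge\max_j|S_j|$, is the full graph on all clusters of size $s$.

### 2.3. Measuring incompatibility

Let $\mathcal F_j$ be the set of finite, possibly empty, sums $\sum_y\mathbb I_yg_y$ with $g_y\in\mathcal D_j^y$. These are the combinations of called-off bets that assessment $j$ accepts.

**Definition 4 (Sure loss).** For $w\in[0,\infty)^r$, let
$$\operatorname{Loss}(w)=\sup\Big\{-\sup_{x\in\mathcal X}\sum_jf_j(x)\ :\ f_j\in\mathcal F_j,\ f_j\ge-w_j\Big\}.$$

**Definition 5 (Retention).** A vector $\lambda\in[0,1]^r$ *can be retained* if some linear prevision $Q$ on $\mathcal X$ satisfies
$$Q(f)\ge(1-\lambda_j)\min\{0,\inf f\}\qquad\text{for all }j\text{ and }f\in\mathcal F_j.$$

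For a precise marginal $K_j$, this says $Q_{S_j}\ge\lambda_jK_j$. In other words, $Q$ agrees with $K_j$ up to a contamination of size $1-\lambda_j$. For a conditional table, it says that the largest $t_y$ with $Q(\cdot|y)\ge t_yK_j(\cdot|y)$ has $Q$-average at least $\lambda_j$.

## 3. Local compatibility of unconditional models

Among the nodes whose clusters contain $B$, write $a\sim_Bb$ if $a=b$ or they are joined by a path whose separators all contain $B$. This is an equivalence relation, and calibrated models at equivalent nodes have the same $B$-marginal.

**Definition 6 (Junction tree inside a cluster graph).** A *junction tree inside $\mathcal G$* is a sequence $(B_1,a_1),\dots,(B_q,a_q)$ such that $B_l\subseteq C_{a_l}$, the sets $B_l$ satisfy RIP, and $a_l\sim_{B_l\cap B_k}a_k$ for all $l,k$.

It *covers* a pair $(B,a)$ if $B\subseteq B_l$ and $a\sim_Ba_l$ for some $l$. It *carries* $A\subseteq[r]$ if it covers $(S_j,h(j))$ for every $j\in A$.

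If $\mathcal G$ is full, the conditions involving $\sim$ are automatic, and we recover the tree projections of database theory [9]. The next result gives calibrated probabilities whose supports meet only along junction trees.

**Proposition 1.** *Let $m=\sum_a2^{|C_a|}$. For some $d\le m+4^{nm}$, there are calibrated mass functions $P_a$, with $\mathcal X_i=\{0,1\}^d$, that have the following property. For every $x\in\mathcal X$, one junction tree inside $\mathcal G$ covers all the pairs $(B,a)$ with $B\subseteq C_a$ and $P_a(x_B)>0$.*

The classical counterexamples are not enough here, because the test may detect them (Appendix A.1). We use them adaptively: each one rules out a subset of a cluster, and the next is chosen for the subsets that remain.

The idea of attaching a local twist to each obstruction, and iterating, comes from constructions of Hodkinson and Otto [12] and of Hubička, Konečný and Nešetřil [13], related to the Herwig–Lascar theorem [11]. Our version is probabilistic, and it branches only on the outcomes of earlier twists.

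## 4. Local compatibility of conditional models

### 4.1. Knots and safe families

For non-empty $A\subseteq[r]$, put
$$S_A=\bigcup_{j\in A}S_j,\qquad I_A=\bigcap_{j\in A}I_j,\qquad O_A=S_A\setminus I_A.$$
Compatible assessments in $A$ behave like a single assessment on $O_A|I_A$. Both $S_A$ and $O_A$ increase with $A$. For disjoint $A,A'$, write $A\to A'$ if $O_A\cap S_{A'}\ne\emptyset$. For singletons we write $j\to k$.

**Definition 7 (Knot).** Knots are generated by two rules. Every singleton is a knot. If $p\ge2$ pairwise disjoint knots form a cycle $A_1\to\dots\to A_p\to A_1$, their union is a knot.

**Proposition 2.** *The maximal knots contained in $J\subseteq[r]$ partition $J$. They are found by starting from singletons and merging cycles until none remains. They can be ordered as $A_1,\dots,A_p$ so that $O_{A_t}\cap S_{A_s}=\emptyset$ whenever $s<t$.*

**Definition 8 (Safe family).** A set $J\subseteq[r]$ is *safe* if each knot contained in $J$ is carried by some junction tree inside $\mathcal G$.

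It suffices to check the maximal knots. Subsets of safe sets are safe.

**Proposition 3.** *On any possibility spaces, if the assessments are $\mathcal G$-compatible and $J$ is safe, then the assessments in $J$ are compatible.*

**Example 1.** Consider, in this order, the templates
$$X_1,\qquad X_2|X_1,X_4,\qquad X_3|X_1,X_2,\qquad X_4|X_1,X_3.$$
Let the last three share a home, joined to the home of the first by an empty separator. The coherence graph puts all four in one superblock. The maximal knots, however, are $\{1\}$ and $\{2,3,4\}$, so the whole family is safe.

Now replace the last template by $X_4|X_3$. The superblock is unchanged. But variable $1$ now belongs to $O_{\{2,3,4\}}$, so all four templates form a knot. Only the proper subfamilies are safe. ◊

### 4.2. Conditioning on events of probability zero

Proposition 1 does not directly give a conditional counterexample. An outcome might satisfy the conditional assessments by using conditioning values of probability zero. We cannot fill in the tables arbitrarily at those values, because Definition 3 tests them too. We control them with lexicographic probabilities [5].

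**Definition 9 (Stack).** A *stack* on a finite space $\mathcal X_C$ is a finite sequence $\mathbf P=(P^1,\dots,P^L)$ of mass functions whose supports cover $\mathcal X_C$. For $S_j\subseteq C$, the *level* $\ell_j(x)$ is the least $l$ with $P^l(x_{I_j})>0$. We say that $x$ *satisfies $j$ in $\mathbf P$* if $P^{\ell_j(x)}(x_{S_j})>0$.

The gambles $f$ for which $(P^1(f),\dots,P^L(f))$ is lexicographically positive form a coherent set $\mathcal D(\mathbf P)$. It induces a precise assessment on template $j$, with table $K_j(\cdot|x_{I_j})=P^{\ell_j(x)}(\cdot|x_{I_j})$. Hence $x$ satisfies $j$ exactly when $K_j(x_{O_j}|x_{I_j})>0$.

**Definition 10 (Lock).** Let $\mathbf G=(\mathbf G_1,\dots,\mathbf G_L)$ be stacks on a finite space $\mathcal Y=\prod_{i\in N}\mathcal Y_i$. We say that $\mathbf G$ *excludes* a map $c:A\to[L]$ if no $y\in\mathcal Y$ satisfies every $j\in A$ in $\mathbf G_{c(j)}$. It is an *$L$-lock for $A$* if it excludes all non-constant maps.

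Each stack in a lock is a global model, so its marginals pass every test. Yet the templates in $A$ can be satisfied together only if they all use the same stack.

**Proposition 4.** *Every knot has an $L$-lock, for every $L\ge1$.*

We now stack all the translates of the model in Proposition 1, and use locks to force the members of each knot onto the same translate.

**Theorem 5.** *For any templates and any cluster graph $\mathcal G$, there are finite spaces and precise $\mathcal G$-compatible assessments such that, for every joint outcome $x$, the set*
$$J(x)=\{j:K_j(x_{O_j}|x_{I_j})>0\}$$
*is safe.*

## 5. Joining knots and junction trees

### 5.1. The exact worst case

Define
$$\tau(w)=\min_{J\text{ safe}}\sum_{j\notin J}w_j,\qquad \Pi=\operatorname{conv}\{\mathbf 1_J:J\text{ safe}\}.$$
Both depend only on the templates and the cluster graph.

**Theorem 6.** *Fix any templates and any cluster graph $\mathcal G$.*

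*(a) For all possibility spaces and all $\mathcal G$-compatible assessments, $\operatorname{Loss}(w)\le\tau(w)$ for every $w\ge0$, and every $\lambda\in\Pi$ can be retained.*

*(b) There are precise $\mathcal G$-compatible assessments on finite spaces for which $\operatorname{Loss}(w)=\tau(w)$ for every $w\ge0$, and no $\lambda\notin\Pi$ can be retained.*

Neither imprecision nor infinite spaces make the worst case worse. The case $\tau=0$ identifies the conclusive tests.

**Corollary 7.** *$\mathcal G$-compatibility implies compatibility, for all spaces and assessments, if and only if $[r]$ is safe. Otherwise some precise $\mathcal G$-compatible assessments have $\operatorname{Loss}(1,\dots,1)\ge1$.*

For marginals, the same objects govern other measures of error. Call $\Delta$ a *divergence* if applying one stochastic map to both of its arguments cannot increase it. Total variation, Hellinger distance and Kullback–Leibler divergence are examples. Put $\delta(t)=\Delta(\operatorname{Ber}(1)\,\|\operatorname{Ber}(t))$.

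**Corollary 8.** *Let the templates be unconditional, and let the spaces range over all finite sets.*

*(a) Fix a divergence $\Delta$ and tolerances $\varepsilon_j$. Every precise $\mathcal G$-compatible family admits a joint $Q$ with $\Delta(K_j\|Q_{S_j})\le\varepsilon_j$ for all $j$ if and only if some $\lambda\in\Pi$ has $\delta(\lambda_j)\le\varepsilon_j$ for all $j$.*

*(b) Over functions $\theta_j:\mathcal X_{S_j}\to[0,w_j]$, the largest relaxation gap*
$$\max_{(P_a)\text{ calibrated}}\sum_jP_{h(j)}(\theta_j)-\max_x\sum_j\theta_j(x_{S_j})$$
*is $\tau(w)$.*

Let $\lambda^*=\max\{t:(t,\dots,t)\in\Pi\}$ be the best common guarantee.

**Corollary 9.**

*(a) For marginals on the edges of a simple graph, under the scope test, $\Pi$ is the forest polytope. Hence $\lambda^*=\min_U(|U|-1)/e(U)$, over the vertex sets $U$ spanning $e(U)>0$ edges.*

*(b) For all the marginals of $k$ out of $n$ variables, under the test of order $s$ with $k\le s\le n$,*
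$$\lambda^*=\frac{\binom sk+(n-s)\binom{s-1}{k-1}}{\binom nk}.$$

*(c) For arbitrary templates under the null test, $\tau(w)$ is the least weight of a feedback vertex set of the digraph $j\to k$.*

Part (b) answers our opening questions. The weight $2/n$ is optimal, and clusters of ten variables raise it to exactly $18(n-5)/(n(n-1))$. Part (c) has an antecedent for deterministic networks: Gadouleau [8] proved that their instability reaches the feedback number on large alphabets.

### 5.2. A guarantee at every conditioning value

Call the templates *symmetric* if $j\to k$ implies $k\to j$, and let $H$ be the resulting undirected graph on $[r]$. An example is a dependency network [10] in which each variable is assessed given its neighbours in $H$.

**Theorem 10.** *For symmetric templates and $\lambda\in[0,1]^r$, the following are equivalent.*

*(a) For all finite spaces, all tables $K_j$ and all $\eta\in(0,1)$, some strictly positive joint mass function $Q$ satisfies*
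$$Q(x_{O_j}|x_{I_j})\ge(1-\eta)\lambda_jK_j(x_{O_j}|x_{I_j})\qquad\text{for all }j\text{ and }x.$$

*(b) $\lambda$ is a convex combination of indicators of independent sets of $H$.*

*The largest common value of the $\lambda_j$ is therefore the reciprocal of the fractional chromatic number of $H$.*

On a grid of any size, for instance, arbitrary conditional tables can be retained with any weight below $1/2$. No weight above $1/2$ can be guaranteed.

## 6. Conclusions

We have found the exact worst-case error of every test given by a cluster graph, for conditional and imprecise assessments. Junction trees within knots, an ordering of the knots, and mixing together attain this bound.

Three limitations suggest further work.

- The extremal spaces are very large. If their sizes are prescribed, our upper bounds on the loss remain valid but need not be sharp.
- Each assessment has one home. Tests in which two clusters share only a conditional model are outside Definition 3.
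- Without symmetry, the guarantee at every conditioning value can be weaker than $\Pi$ (Appendix A.3). We have not determined it.

## Appendix A. Additional remarks

### A.1. One classical counterexample is not enough

Take marginals on the pentagon $12,23,34,45,15$, and the full graph with clusters $123,134,124,245,125$. Every triangulation of the pentagon uses $145$, $234$ or $345$, so the family is not safe.

The usual counterexample imposes equality on the first four edges and inequality on $15$. This test rejects it, since the five clusters successively give $X_1=X_3$, $X_1=X_4$, $X_2=X_4$, $X_2=X_5$ and $X_1=X_5$. Nevertheless, Proposition 1 gives marginals that pass the test and have no outcome in all five supports.

### A.2. Strictly positive tables are as bad in the limit

In the proof of Theorem 5, replace each final stack $(P^1,P^2,\dots)$ by the mass function proportional to $\sum_l\epsilon^lP^l$. These mass functions are strictly positive and calibrated. Their tables converge to the $K_j$ as $\epsilon\downarrow0$.

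For fixed $w$ and $\eta$, the gambles used to prove Theorem 6(b) are therefore still accepted when $\epsilon$ is small. Thus $\tau(w)$ is also the supremum of the loss over strictly positive $\mathcal G$-compatible tables.

### A.3. Symmetry cannot be dropped

Consider $X_1|X_2,X_3$, $\ X_2|X_1$ and $X_3|X_1,X_2$ under the null test. The maximal safe sets are $\{1\}$ and $\{2,3\}$, so $(\frac12,\frac12,\frac12)\in\Pi$.

Take the tables of Theorem 5, and let $E_j=\{x:j\in J(x)\}$. The event $E_1$ is disjoint from $E_2\cup E_3$, and $E_2$ depends only on the conditioning variables of template $3$. If a strictly positive $Q$ retains a fraction $t$ at every conditioning value, then
$$t\le Q(E_1)\le Q(E_2^c\cap E_3^c)\le(1-t)^2.$$
Hence $t\le(3-\sqrt5)/2<1/2$.

## Appendix B. Proofs

A *complex* is a non-empty family of subsets of $N$ that is closed under taking subsets. It is *acyclic* if its maximal members have a RIP ordering, and *cyclic* otherwise. We begin with a version of the classical counterexamples [4, 19].

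**Lemma 11.** *For a cyclic complex $\mathcal K$, there are mass functions $\rho_B$ on $\{0,1\}^B$, $B\in\mathcal K$, consistent under marginalisation, such that every $z\in\{0,1\}^N$ has $\rho_B(z_B)=0$ for some $B\in\mathcal K$.*

*Proof.* By (F4), the graph of $\mathcal K$ has a clique outside $\mathcal K$ or a chordless cycle of length at least four.

In the first case, take a minimal such clique $W$, of size $k\ge3$. For $B\subsetneq W$, give mass $1/(k-1)$ to each unit vector of $\{0,1\}^B$, and the remaining mass to zero. These laws are consistent. A vector in all their supports would have exactly one $1$ in each $W\setminus\{i\}$. Summing over $i$ gives $(k-1)\sum_{i\in W}z_i=k$, which is impossible.

In the second case, let $W$ be the cycle. The non-empty members of $\mathcal K$ inside $W$ are its vertices and edges. Use uniform bits that differ on one edge and agree on each other edge. No vector lies in all the supports.

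In both cases, define $\rho_B$ for general $B\in\mathcal K$ by padding $\rho_{B\cap W}$ with zeros. □

**Proof of Proposition 1.**

*Step 1: labels that distinguish inequivalent nodes.* Let $\Phi$ consist of the pairs $(B,\alpha)$ with $B\ne\emptyset$ and $\alpha$ an equivalence class of $\sim_B$. Then $|\Phi|\le m$. Each variable receives a label $\sigma_i\in\{0,1\}^\Phi$.

At node $a$, define the law $\pi_a$ of the labels independently for each $\phi=(B,\alpha)$. If $B\not\subseteq C_a$, the bits $(\sigma_i(\phi))_{i\in C_a}$ are uniform. If $B\subseteq C_a$, they are uniform subject to
$$\sum_{i\in B}\sigma_i(\phi)\equiv\mathbb I[a\in\alpha]\pmod2.\tag{B.1}$$
Consider an edge $e$. If $B\subseteq C_e$, both ends impose the same constraint. Otherwise the bits on $C_e$ are uniform at both ends. Hence the $\pi_a$ are calibrated.

Fix $\sigma=(\sigma_i)_{i\in N}$. Call $a$ a *witness* of $B$ if $B\subseteq C_a$ and $\pi_a(\sigma_B)>0$. A witness of $B$ also witnesses its subsets, so the sets with a witness form a complex $\mathcal K_\sigma$. It has at most $m$ members. Moreover,
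$$\text{any two witnesses of }B\text{ are }\sim_B\text{-equivalent}.\tag{B.2}$$
This follows from (B.1) when $B\ne\emptyset$, and from connectedness when $B=\emptyset$.

*Step 2: a forest of obstructions.* We build a rooted forest with a complex $\mathcal K_u$ at each vertex $u$. The roots are the label vectors $\sigma$. If $\mathcal K_u$ is acyclic, $u$ is a leaf. Otherwise choose laws $\rho^u_B$ by Lemma 11, and give $u$ a child $uz$ for each $z\in\{0,1\}^N$, with
$$\mathcal K_{uz}=\{B\in\mathcal K_u:\rho_B^u(z_B)>0\}.$$
This is a proper subcomplex of $\mathcal K_u$. All depths are therefore less than $m$, and the set $U$ of non-leaves has at most $2^{nm}\sum_{t<m}2^{nt}\le4^{nm}$ elements.

A value $x_i$ consists of a label and one bit $b_i(u)$ for each $u\in U$. Thus $d=|\Phi|+|U|$. Say that $x_i$ *follows* the root $\sigma$ if its label is $\sigma_i$. Say that it follows $uz$ if it follows $u$ and $b_i(u)=z_i$.

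*Step 3: the laws $P_a$.* Draw the labels on $C_a$ from $\pi_a$. Then go through $U$ in a fixed order that puts ancestors first. On reaching $u$, the set
$$F_u=\{i\in C_a:X_i\text{ follows }u\}$$
is already determined. Draw $(b_i(u))_{i\in F_u}$ from $\rho^u_{F_u}$, and set the other bits at $u$ to zero.

This is well defined because, with probability one,
$$F_u\in\mathcal K_u\quad\text{for every vertex }u,\text{ including the leaves}.\tag{B.3}$$
At a root $\sigma$, the labels drawn on $F_\sigma$ agree with $\sigma$, so $a$ witnesses $F_\sigma$. If (B.3) holds at $u$, then $F_{uz}\subseteq F_u$ belongs to $\mathcal K_u$. The bits drawn at $u$ agree with $z$ on $F_{uz}$, so $\rho^u_{F_{uz}}(z_{F_{uz}})>0$. This proves (B.3) at $uz$.

Now let $B\subseteq C_a$. Given all previous draws, the bits at $u$ on $B$ have law $\rho^u_{F_u\cap B}$, padded with zeros. The set $F_u\cap B$ depends only on previous draws on $B$. Hence the $B$-marginal of $P_a$ depends on $a$ only through the $B$-marginal of $\pi_a$. The $P_a$ are therefore calibrated.

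*Step 4: the junction tree.* Given $x$, start at its label vector $\sigma$. From each non-leaf $u$, move to $uz$ with $z=(b_i(u))_{i\in N}$. We reach a leaf $u^*$ that every $x_i$ follows.

List the maximal members of $\mathcal K_{u^*}\subseteq\mathcal K_\sigma$ in RIP order as $B_1,\dots,B_q$, and choose witnesses $a_1,\dots,a_q$. By (B.2), this is a junction tree inside $\mathcal G$.

Suppose $P_a(x_B)>0$. Some run of positive probability then has $B\subseteq F_{u^*}$. By (B.3), $B\subseteq B_l$ for some $l$. Both $a$ and $a_l$ witness $B$, so $a\sim_Ba_l$. □

**Proof of Proposition 2.** Merging cycles ends with a partition into knots on which $\to$ has no cycle. Order the parts so that all arrows go forward. This gives the stated disjointness.

It remains to show that every knot in $J$ lies in one part. We use induction on its construction, the case of singletons being clear. Suppose it is the union of a cycle of knots, each lying in a part. Since $O_A$ and $S_A$ increase with $A$, consecutive knots lie in the same part or in parts joined by an arrow. There is no cycle of parts, so they all lie in the same one. □

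**Proof of Proposition 3.** Let $(\mathcal D_a)$ be as in Definition 3. Suppose that a junction tree $(B_l,a_l)_l$ carries $A$. The $B_l$-marginals of the sets $\mathcal D_{a_l}$ agree on pairwise intersections, so (F1) gives a joint. For $j\in A$, its $S_j$-marginal is that of $\mathcal D_{h(j)}$. It therefore induces the assessments in $A$.

Order the maximal knots of $J$ as in Proposition 2. Suppose that $\mathcal D$ induces the assessments in $A_1,\dots,A_{t-1}$; for $t=1$, take any coherent set. Let $\mathcal D'$ induce those in $A_t$. By (F2), some coherent $\mathcal D''$ has the same marginal as $\mathcal D$ on $N\setminus O_{A_t}$, and induces the same assessment as $\mathcal D'$ on $O_{A_t}|I_{A_t}$.

The earlier templates involve only $N\setminus O_{A_t}$, so $\mathcal D''$ induces their assessments. For $j\in A_t$, we have $I_{A_t}\subseteq I_j$ and $S_j\subseteq S_{A_t}$. Each gamble $\mathbb I_yg$ for template $j$ is thus also a called-off gamble for $O_{A_t}|I_{A_t}$. It belongs to $\mathcal D''$ exactly when it belongs to $\mathcal D'$. Induction on $t$ completes the proof. □

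We next need to compose stacks. Let $\mathbf P=(P^1,\dots,P^L)$ be a stack on $\mathcal X_C$, and let $\mathbf G=(\mathbf G_1,\dots,\mathbf G_L)$ be stacks on $\mathcal Y$, with $\mathbf G_l=(G_l^1,G_l^2,\dots)$. Define $\mathbf P*\mathbf G$ by listing the products $P^l\otimes(G_l^k)_C$ in lexicographic order of $(l,k)$. This is a stack on $\prod_{i\in C}(\mathcal X_i\times\mathcal Y_i)$.

**Lemma 12.** *For $S_j\subseteq C$, the point $(x,y)$ satisfies $j$ in $\mathbf P*\mathbf G$ if and only if $x$ satisfies $j$ in $\mathbf P$ and $y$ satisfies $j$ in $\mathbf G_{\ell_j(x)}$.*

*Proof.* The supports in each $\mathbf G_l$ cover $\mathcal Y$. Hence the first pair $(l,k)$ that gives positive mass to $(x_{I_j},y_{I_j})$ has $l=\ell_j(x)$, and $k$ is the level of $y$ in $\mathbf G_l$. At this pair, the mass of $(x_{S_j},y_{S_j})$ is $P^l(x_{S_j})G_l^k(y_{S_j})$. □

When all the $\mathbf G_l$ are equal, composition gives a *product* of two stacks. A point satisfies $j$ in the product exactly when both of its components do. We can thus multiply $L$-tuples of stacks entry by entry. The resulting tuple excludes every map excluded by one of its factors.

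**Proof of Proposition 4.** We use induction on the size of the knot $A$, for all $L$ simultaneously. A singleton has no non-constant maps, so one-point spaces suffice.

Otherwise, write $A$ as the union of a cycle of disjoint knots $A_1,\dots,A_p$, with $p\ge2$ as small as possible. Indices are taken modulo $p$. Then
$$A_s\to A_t\ \text{ with }t\ne s\quad\text{implies}\quad t=s+1.\tag{B.4}$$
Indeed, any other arrow would make $A_t,A_{t+1},\dots,A_s$ a cycle that omits $A_{s+1}$. Merging it would express $A$ as a shorter cycle of at least two knots.

By taking products, it is enough to exclude one non-constant map $c:A\to[L]$. If $c$ is non-constant on some $A_s$, an $L$-lock for $A_s$ does this. So assume that $c$ has the constant value $c_s$ on each $A_s$. Rotate the indices so that $c_1\ne c_2$.

We shall choose a set $V$ of variables, make them binary, and give the other variables one value each. The resulting space has $M=2^{|V|}$ points. For $l\in[L]$, the stack $\mathbf H_l$ will list its $M$ point masses in some order. Let $\mathbf G'$ be the product of $M$-locks for $A_1,\dots,A_p$, and put $\mathbf G_l=\mathbf H_l*\mathbf G'$.

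Suppose that $(z,y)$ satisfies every $j\in A$ in $\mathbf G_{c(j)}$. By Lemma 12, $z$ satisfies every $j\in A_s$ in $\mathbf H_{c_s}$. Since $\mathbf G'$ is a lock for $A_s$, the same lemma shows that it does so at a common level. Let $\omega^s$ be the point at that level. Then:

- (i) $\omega^s$ agrees with $z$ on $S_{A_s}$;
- (ii) for each $j\in A_s$, $\omega^s$ is the first point of $\mathbf H_{c_s}$ that agrees with $z$ on $I_j$.

We choose $V$ and the orders so that this is impossible.

*Case 1: some $v$ belongs to $O_{A_s}\cap O_{A_{s+1}}$.* Then $A_{s+1}\to A_s$, so $p=2$ by (B.4). Take $V=\{v\}$. Let $\mathbf H_{c_1}$ begin with the value $1$, and let the other stacks begin with $0$.

Each of $A_1,A_2$ contains a template $j$ with $v\notin I_j$. By (ii), $\omega^1$ and $\omega^2$ are the first points of their stacks. By (i), $z_v=1$ and $z_v=0$, a contradiction.

*Case 2: there is no such $v$.* Choose $v_s\in O_{A_s}\cap I_{A_{s+1}}$ for each $s$, and let $V=\{v_1,\dots,v_p\}$. By (B.4), $v_t\in S_{A_s}$ only if $t\in\{s-1,s\}$. Also $v_{s-1}\ne v_s$, because $I_{A_s}$ and $O_{A_s}$ are disjoint. Hence the $v_s$ are distinct, and $S_{A_s}\cap V=\{v_{s-1},v_s\}$.

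Let $\mathbf H_{c_1}$ begin with the unit vector at $v_1$ and its bitwise complement. Let the other stacks begin with the two constant vectors.

For each $s$, some $j\in A_s$ has $v_s\notin I_j$, and then $I_j\cap V=\{v_{s-1}\}$. By (ii), $\omega^s$ is one of the first two points of $\mathbf H_{c_s}$. We now apply (i).

- For $s=1$, it gives $z_{v_p}\ne z_{v_1}$.
- For $s=2$, it gives $z_{v_1}=z_{v_2}$, because $c_2\ne c_1$.
- For $3\le s\le p$, it gives $z_{v_{s-1}}=z_{v_s}$, because neither variable is $v_1$.

These relations are contradictory. □

**Proof of Theorem 5.** Take the $P_a$ of Proposition 1, and enumerate $(\{0,1\}^d)^N$ as $t^1,\dots,t^L$. With addition modulo two, put
$$P_a^l(x_{C_a})=P_a\big((x+t^l)_{C_a}\big).$$
Each $\mathbf P_a=(P_a^1,\dots,P_a^L)$ is a stack, since the translates of a non-empty support cover the space. For each $l$, the $P_a^l$ are calibrated.

Let $\mathbf G$ be the product of $L$-locks for all the knots in $[r]$. The stacks $\mathbf P_a*\mathbf G$ have the same index set and are calibrated level by level. The coherent sets $\mathcal D_a=\mathcal D(\mathbf P_a*\mathbf G)$ are therefore calibrated. Let assessment $j$ be the one induced by $\mathcal D_{h(j)}$. These assessments are precise and $\mathcal G$-compatible.

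Fix an outcome $(x,y)$ and a knot $A\subseteq J(x,y)$. For $j\in A$, let $c(j)$ be the level of $x$ for template $j$ in $\mathbf P_{h(j)}$. By Lemma 12, $y$ satisfies each $j\in A$ in $\mathbf G_{c(j)}$. Hence $c$ has a constant value $l$. The same lemma gives
$$P_{h(j)}\big((x+t^l)_{S_j}\big)>0\qquad\text{for all }j\in A.$$
The junction tree that Proposition 1 provides for $x+t^l$ thus carries $A$. □

**Proof of Theorem 6.** (a) Let $J$ be safe. Proposition 3 and (F3) give a linear prevision $Q_J$ that is non-negative on $\mathcal F_j$ for all $j\in J$. For gambles as in Definition 4,
$$\sup\sum_jf_j\ge\sum_jQ_J(f_j)\ge-\sum_{j\notin J}w_j.$$
This proves the bound on the loss.

Next, write $\lambda\in\Pi$ as a convex combination $\sum_J\mu_J\mathbf 1_J$ over safe sets, and put $Q=\sum_J\mu_JQ_J$. Let $f\in\mathcal F_j$. The terms with $j\in J$ contribute a non-negative amount to $Q(f)$. The others have total weight $1-\lambda_j$, and each has $Q_J(f)\ge\inf f$. Hence $\lambda$ can be retained.

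(b) Take the assessments of Theorem 5, and let $E_j=\{x:j\in J(x)\}$. For $\eta>0$, the gamble $f_j=\eta-w_j\mathbb I_{E_j^c}$ has expectation $\eta$ under every row of $K_j$. Thus $f_j\in\mathcal F_j$, and $f_j\ge-w_j$. Since $J(x)$ is safe,
$$\sum_jf_j(x)\le r\eta-\tau(w)\qquad\text{for all }x.$$
Letting $\eta\downarrow0$ gives $\operatorname{Loss}(w)\ge\tau(w)$.

For every joint mass function $Q$, we also have
$$\big(Q(E_j)\big)_j=\sum_xQ(x)\mathbf 1_{J(x)}\in\Pi.\tag{B.5}$$
If $Q$ retains $\lambda$, the gambles $\eta-\mathbb I_{E_j^c}$ give $Q(E_j)\ge\lambda_j$ in the limit. Subsets of safe sets are safe, so $\Pi$ contains every non-negative vector dominated by one of its points. Hence $\lambda\in\Pi$. □

**Proof of Corollary 7.** If $[r]$ is safe, apply Proposition 3. Otherwise $\tau(1,\dots,1)\ge1$, and Theorem 6(b) applies. Compatible assessments have zero loss, by (F3). □

**Proof of Corollary 8.** (a) For $\lambda\in\Pi$, Theorem 6(a) gives a joint $Q$ with $Q_{S_j}=\lambda_jK_j+(1-\lambda_j)R_j$, for some mass functions $R_j$. The stochastic map sending $1$ to $K_j$ and $0$ to $R_j$ shows that $\Delta(K_j\|Q_{S_j})\le\delta(\lambda_j)$.

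Conversely, for the assessments of Theorem 5, the map $\mathbb I_{E_j}$ gives $\Delta(K_j\|Q_{S_j})\ge\delta(Q(E_j))$. Now use (B.5).

(b) Given calibrated $P_a$, take at each node the gambles of positive expectation together with the non-zero non-negative gambles. These sets are coherent and calibrated. Apply Theorem 6(a) to $f_j=\theta_j-P_{h(j)}(\theta_j)+\eta$, and let $\eta\downarrow0$. This bounds the gap by $\tau(w)$.

For equality, use Proposition 1, and let $\theta_j$ be $w_j$ times the indicator of $P_{h(j)}(x_{S_j})>0$. The first maximum is $\sum_jw_j$. The second is at most $\sum_jw_j-\tau(w)$, because a carried set is safe. □

**Proof of Corollary 9.** For unconditional templates, the maximal knots in $J$ have disjoint sets $S_A$. We can restrict a junction tree for each knot to its $S_A$ and concatenate the results. Thus $J$ is safe exactly when one junction tree carries it.

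(a) By (F4), the carried sets are the forests. Their convex hull is given by $\lambda\ge0$ and $\sum_{e\subseteq U}\lambda_e\le|U|-1$ for all non-empty $U$ [7].

(b) Take RIP sets of size at most $s$, and order the variables by first appearance. Let $T$ be a covered $k$-set, and let $B_l$ be the first set that includes it. By RIP, the last variable of $T$ first appears in $B_l$. The $i$-th variable is therefore last in at most $\binom{\min(i,s)-1}{k-1}$ covered $k$-sets.

Summing over $i$ shows that a safe family has at most as many members as the stated numerator. The consecutive intervals of length $s$ attain this bound. Averaging their indicator vector over all permutations of the variables gives the stated constant vector.

(c) If a junction tree carries $j$ and $k$, then $h(j)\sim_{S_j\cap S_k}h(k)$. Under the null test, distinct templates carried together thus share no variable. Every knot with more than one member has two members that share a variable, so it is not carried. By Proposition 2, $J$ is safe exactly when $\to$ has no cycle on $J$. □

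**Proof of Theorem 10.** Under the null test, the safe sets are the independent sets of $H$. Applying (a) to the tables of Theorem 5 gives $Q(E_j)\ge(1-\eta)\lambda_j$. By (B.5), $(1-\eta)\lambda\in\Pi$ for every $\eta$. Since $\Pi$ is closed, (b) follows.

For the converse we use a random-scan version of the pseudo-Gibbs sampler [10]. Write $\lambda=\sum_T\mu_T\mathbf 1_T$, a convex combination over independent sets. Let $M_T$ be the transition that independently redraws $X_{O_j}$ from $K_j(\cdot|X_{I_j})$ for every $j\in T$.

Distinct $j,k\in T$ have $O_k\cap S_j=\emptyset$. Hence $M_T$ is well defined and, for every mass function $Q$ and $j\in T$,
$$(QM_T)(x_{S_j})=Q(x_{I_j})K_j(x_{O_j}|x_{I_j}).$$
Let $Q_0$ be uniform. A finite Markov chain has a stationary distribution, so some $Q$ satisfies
$$Q=\eta Q_0+(1-\eta)\sum_T\mu_TQM_T.$$
This $Q$ is strictly positive. Keeping only the terms with $j\in T$ gives
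$$Q(x_{S_j})\ge(1-\eta)\lambda_jQ(x_{I_j})K_j(x_{O_j}|x_{I_j}),$$
which proves (a). □
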